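# Learnability and Generalization Bounds for Model Shift with an Arbitrary Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning under model shift converts source labels into target labels, using a transformation learned from two unpaired samples. The hope is that the number of target labels depends only on how simple the change is, however complicated the source may be. Existing guarantees restrict the source or fix a special form of transformation. In this paper we determine exactly when the hope is justified. We prove that a class of transformations is learnable from every source if and only if it has finite fat-shattering dimension and finite *drift*, a new combinatorial quantity. If the inputs also undergo an unknown bounded covariate shift, drift is replaced by a second quantity, *depth*, in which the cost is exponential. As consequences, we obtain the minimax rate for smooth order-preserving shifts, and we show that location-scale shifts occupy a unique position. They remain learnable under covariate shift, at the exact rate $1/\log n$, and no other continuous transformation can be added to them.

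## 1 INTRODUCTION

A transfer learner has many labeled points from a source domain and few from a target domain. Under **model shift**, a source label $y$ at input $x$ corresponds to a target label $T(x,y)$, for an unknown $T$. Wang et al. (2014) proposed to estimate $T$, rewrite the source labels, and train on the result. Wang & Schneider (2015) analyzed this approach for offsets $y+b(x)$ and location-scale maps $w(x)y+b(x)$. Their message was that the cost in target labels should be set by the smoothness of the change, and not by the complexity of the task.

However, the two samples are unpaired: no input is seen with both of its labels. Later analyses assume that the source function is smooth enough to be estimated, which supplies the missing half of each pair. This leaves the basic question open. Which changes can be learned when nothing is assumed about the source, and at what cost?

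We answer this question for every class of transformations. The answer involves *chains*, which are label sequences along which two candidates satisfy $T(x,y_j)\approx T'(x,y_{j+1})$. A source spread along a long chain has nearly the same image under $T$ and $T'$, even if the two maps disagree on its labels. We prove that chains are the only obstruction beyond those of ordinary supervised learning. In the table, rates refer to the mean absolute error of the new labels, with $n$ target points in dimension $d$.

| Class of shifts | Same $P(X)$ | Unknown bounded covariate shift |
|---|---|---|
| Arbitrary | learnable iff dimension and drift are finite | learnable iff dimension and depth are finite |
| Order-preserving, Lipschitz in $y$, $\beta$-smooth in $x$ | $\Theta(n^{-\beta/(2\beta+d)})$ | not learnable |
| Location-scale, $\beta$-smooth in $x$ | $O(n^{-\beta/(2\beta+d)})$ | $\Theta(1/\log n)$ |

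The first row is our main result (Theorems 2 and 5). We also give a convex kernel algorithm for order-preserving shifts, and a generalization bound for any learner trained on the relabeled data.

## 2 RELATED WORK

The bound of Wang & Schneider (2015) for conditional distribution matching relies on the convergence of conditional mean embeddings (Song et al. (2009)), and hence on regularity of the conditional distributions. Rates for offsets and related models were later obtained by Du et al. (2017), Lin & Reimherr (2024), Cai & Pu (2024) and Halconruy et al. (2026). All of these assume a smooth source function. Ben-David & Schuller (2003) study tasks related by a family of transformations, with the aim of learning a fixed hypothesis class. Our aim is to learn the transformation, so that one relabeling serves every later learner.

Unpaired learning is best understood for optimal transport maps (Hütter & Rigollet (2021)). Divol et al. (2022) ask for bounds in terms of the complexity of a class of transformations. They provide such bounds for gradients of convex functions, with fast rates under a Poincaré inequality. For general maps, measure-preserving symmetries are a known obstacle (Galanti et al. (2018), Shrestha et al. (2026)). We know of no earlier necessary and sufficient condition for a general class.

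The closest work on order-preserving shifts comes from causal inference. Givens et al. (2024) estimate the conditional quantile-to-quantile map under smoothness of an auxiliary contrast, and ask for guarantees in terms of the smoothness of the map itself. Givens et al. (2026) treat linearly parameterized maps, and bound the estimation error under a density lower bound. For equal input distributions, Theorem 3 answers this question for nonparametric classes, with no density assumption and with matching lower bounds. The loss in Section 5.2 is a binned version of a loss of Wu et al. (2025).

Our proofs adapt several classical ideas. Selection by minimum distance follows Yatracos (1985), and building a potential from chains follows Rockafellar (1966). Hiding structure below the resolution of the sample appears in Robins & Ritov (1997) and Ben-David & Urner (2012). The use of a small label tolerance comes from Bartlett et al. (1996). Corollary 4 is related in spirit to identification at infinity (Chamberlain (1986)).

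## 3 TRANSFER LEARNING UNDER MODEL SHIFT: THE SETTING AND THE ALGORITHM

**Notation:** Inputs lie in $\mathcal X=[0,1]^d$ and source labels in a standard Borel space $\mathcal Y$. Target labels lie in $\mathbb R^k$, with the maximum norm $|\cdot|$. A *shift* is a Borel map $T:\mathcal X\times\mathcal Y\to[-M,M]^k$ that is continuous in $x$ for each $y$. Let $\mathcal T$ be a known class of shifts.

The dimension $\mathrm{fat}_a(\mathcal F)$ of a real-valued class is the largest $D$ for which there are points $z_1,\dots,z_D$ and levels $s_1,\dots,s_D$ with the following property: for each $\sigma\in\{\pm1\}^D$, some $f\in\mathcal F$ has $\sigma_i(f(z_i)-s_i)\ge a$ for all $i$. For vector-valued classes, the coordinate index is treated as part of the point.

The letters $c,C$ denote positive absolute constants. We write $d_H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, and recall that $\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\sqrt n\,d_H(p,q)$. We make the usual measurability assumptions on function classes. Objects defined below through chains have analytic or co-analytic level sets, so they are universally measurable.

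**(1) The relabeling problem.**

The source $P$ is an arbitrary distribution on $\mathcal X\times\mathcal Y$. Fix $\Lambda\ge1$ and a tolerance $\delta\ge0$. The target $Q$ is the law of $(X,V)$, where
$$(X,Y)\sim r\cdot P,\qquad \Lambda^{-1}\le r(x)\le\Lambda,\qquad |V-T(X,Y)|\le\delta .$$
Here $T\in\mathcal T$, the density ratio $r$, and the perturbation of the label are all unknown. The case $\Lambda=1$ means equal input distributions, as in Wang & Schneider (2015).

The learner sees independent samples of size $m$ from $P$ and $n$ from $Q$. It returns a function $\hat T$, whose error is
$$\mathrm{err}_\tau(\hat T)=P(|\hat T(X,Y)-T(X,Y)|>\tau).$$
Let $n_\Lambda(\tau,\delta,\epsilon)$ be the least $n\ge1$ such that, for some $m$, some algorithm has $\mathbb E\,\mathrm{err}_\tau\le\epsilon$ in every instance. We call $\mathcal T$ **$\Lambda$-learnable** if for all $\tau,\epsilon>0$ there is $\delta>0$ with $n_\Lambda(\tau,\delta,\epsilon)<\infty$.

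The tolerance may be arbitrarily small. Its role is to prevent $T$ from being encoded in the digits of one label. Our algorithms need only $m=2n$, and our lower bounds hold for every $m$.

**(2) Chains, drift and depth.**

A *$\delta$-chain* consists of an input $x$, an ordered pair $T,T'\in\mathcal T$, and labels $y_1,\dots,y_\ell$, possibly repeated, such that
$$|T(x,y_j)-T'(x,y_{j+1})|\le\delta\qquad(1\le j<\ell).$$
Position $j$ is *$\tau$-marked* if $|T(x,y_j)-T'(x,y_j)|>\tau$. Taking suprema over all $\delta$-chains, define
$$
\begin{aligned}
\text{drift:}\quad &B(\tau,\delta,\epsilon)=\sup\big(\#\{\tau\text{-marked positions}\}-\epsilon\ell\big),\\
\text{depth:}\quad &K(\tau,\delta)=\sup\{\min(j-1,\ell-j): j\text{ is }\tau\text{-marked}\}.
\end{aligned}
$$
Both are taken to be at least $0$, and both are nondecreasing in $\delta$. Drift measures how much disagreement a chain can accumulate. Depth measures how far one disagreement can be from both ends. Neither involves a distribution.

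**(3) Chain matching.**

A *rule* $R$ assigns to each $(x,y)$ a nonempty set $R(x,y)\subset\mathbb R^k$ of allowed target labels, and has a Borel graph. It is *$\gamma$-valid* if $\Pr(V\notin R(X,Y))\le\gamma$. An *$(R,R')$-chain at $x$* is a sequence with $R(x,y_j)\cap R'(x,y_{j+1})\ne\emptyset$ for all $j$.

The algorithm takes a finite list $\mathcal R$ of rules, a Borel set $E_{R,R'}\subset\mathcal X\times\mathcal Y$ for each ordered pair, and a number $\epsilon\in[0,1]$. For each pair it forms
$$\Phi_{R,R'}(x,v)=\sup\sum_j\big(1_{E_{R,R'}}(x,y_j)-\epsilon\big),\qquad \Psi_{R,R'}(x,y)=\sup_{v\in R(x,y)}\Phi_{R,R'}(x,v).\tag{1}$$
The first supremum runs over the empty chain and all $(R,R')$-chains at $x$ with $v\in R'(x,y_1)$. With $\hat P,\hat Q$ the empirical measures of $n$ source points and $n$ target points, the output is
$$\hat R=\arg\min_{R\in\mathcal R}\ \max_{R'\in\mathcal R}\ \big(\hat Q\Phi_{R,R'}-\hat P\Psi_{R,R'}\big).\tag{2}$$

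**Remark.** Like conditional distribution matching, Eq. 2 compares the target sample with a transformed source sample. Its test functions depend only on the candidate shifts, so no conditional distribution is estimated.

## 4 ANALYSIS OF GENERAL SHIFTS

In this section and the next, $\Lambda=1$.

### 4.1 RISK ESTIMATES FOR CHAIN MATCHING

Let $N_\infty(a,\mathcal F,n)$ be the largest covering number of $\mathcal F$ at scale $a$, in the maximum norm on $n$ points. We use two known facts.

**Theorem 1.** *(Alon et al. (1997); Anthony & Bartlett (1999), Theorems 12.8 and 10.1)*

*(i) If $\mathcal F$ takes values in $[-M,M]$ and $0<a\le M$, then $\ln N_\infty(a,\mathcal F,n)\le C(1+\mathrm{fat}_{a/4}(\mathcal F))\ln^2(enM/a)$.*

*(ii) For any real-valued $\mathcal F$ and $a,s>0$, the following holds with probability at least $1-2N_\infty(a/2,\mathcal F,2n)e^{-ns^2/8}$ over $n$ i.i.d. points from $P$. Every $f\in\mathcal F$ that is at least $a$ on all the points has $P(f<0)\le s$.*

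For a class $\mathcal C$ with values in $[-M,M]^k$ and $0<\delta\le M$, put
$$H_\delta(\mathcal C)=(1+\mathrm{fat}_{\delta/32}(\mathcal C))\ln^2(eknM/\delta).$$

**Theorem 2.** *A class $\mathcal T$ is $1$-learnable if and only if, for all $\tau,\epsilon>0$, we have $\mathrm{fat}_\tau(\mathcal T)<\infty$ and $B(\tau,\delta,\epsilon)<\infty$ for some $\delta>0$. More precisely, let $\tau>0$, $0<\delta\le M$ and $0<\epsilon\le1/4$.*

*(a) With tolerance $\delta$, chain matching achieves*
$$\mathbb E\,\mathrm{err}_{\tau+\delta}\le\epsilon+C\big(1+B(\tau,4\delta,\epsilon)\big)\sqrt{H_\delta(\mathcal T)/n}.$$

*(b) Conversely,*
$$n_1(\tau,\delta,\epsilon)\ge\max\left\{\frac{B(2\tau,\delta,8\epsilon)^2}{64},\ \frac{\mathrm{fat}_{2\tau}(\mathcal T)}{6k\log_2(2+2M/\delta)}\right\}.$$

The equivalence follows from (a) and (b), since $H_\delta$ grows only polylogarithmically in $n$. We prove (a) here and (b) in Section 4.2.

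**Lemma 1.** *If $H_\delta(\mathcal C)<\infty$, then from $n$ source points one can construct $\mathcal N\subset\mathcal C$ with $\ln(2|\mathcal N|)\le CH_\delta(\mathcal C)$, such that*
$$\zeta=\sup_{f\in\mathcal C}\min_{g\in\mathcal N}P(|f-g|>\delta)\quad\text{satisfies}\quad\mathbb E\zeta\le C\sqrt{H_\delta(\mathcal C)/n}.$$

*Proof.* Let $\mathcal N$ be a maximal subset whose pairwise maximum distances on the sample exceed $\delta/2$. Its size is at most $N_\infty(\delta/4,\mathcal C,kn)$, and every $f$ is within $\delta/2$ of some $g\in\mathcal N$ on the sample. The class $\mathcal F=\{\delta-|f-g|:f,g\in\mathcal C\}$ has $N_\infty(\delta/4,\mathcal F,2n)\le N_\infty(\delta/8,\mathcal C,2kn)^2$. Theorem 1, with $a=\delta/2$ in (ii), gives $\Pr(\zeta>s)\le2\exp(CH_\delta-ns^2/8)$. Integrate over $s$. □

**Lemma 2.** *Suppose that every $(R,R')$-chain, for every pair in $\mathcal R$, satisfies $\sum_j(1_{E_{R,R'}}(x,y_j)-\epsilon)\le B$, where $B\ge0$. If $R^*\in\mathcal R$ is $\gamma$-valid, then*
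$$\mathbb E\,P(E_{\hat R,R^*})\le\epsilon+(2B+1)\gamma+4B\sqrt{\ln(2|\mathcal R|)/n}.$$

*Proof.* Fix a pair and drop the subscripts. We have $0\le\Phi,\Psi\le B$, and
$$v\in R(x,y)\ \Rightarrow\ \Phi(x,v)-\Psi(x,y)\le0,\tag{3}$$
$$v\in R'(x,y)\ \Rightarrow\ \Phi(x,v)-\Psi(x,y)\ge1_E(x,y)-\epsilon.\tag{4}$$
Eq. 3 is the definition of $\Psi$. For Eq. 4, take any $v'\in R(x,y)$ and any chain allowed in $\Phi(x,v')$. Placing $y$ in front of it gives a chain allowed in $\Phi(x,v)$. Hence $\Phi(x,v)\ge1_E(x,y)-\epsilon+\Phi(x,v')$, and we take the supremum over $v'$.

Let $S(R)=\max_{R'}(Q\Phi_{R,R'}-P\Psi_{R,R'})$. Since $\Lambda=1$, each difference equals $\mathbb E[\Phi(X,V)-\Psi(X,Y)]$. Using Eq. 3 with $R=R^*$ and Eq. 4 with $R'=R^*$, we get
$$S(R^*)\le B\gamma,\qquad S(R)\ge P(E_{R,R^*})-\epsilon-(B+1)\gamma\quad\text{for all }R.$$
Let $\Delta$ be the largest deviation of $\hat Q\Phi-\hat P\Psi$ from its mean, over all pairs. Hoeffding's maximal inequality gives $\mathbb E\Delta\le2B\sqrt{\ln(2|\mathcal R|)/n}$. The claim follows from $S(\hat R)\le S(R^*)+2\Delta$. □

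*Proof of Theorem 2(a).* Use half of the source sample to build $\mathcal N\subset\mathcal T$ by Lemma 1. For $t,t'\in\mathcal N$ set
$$R_t(x,y)=\{v:|v-t(x,y)|\le2\delta\},\qquad E_{t,t'}=\{|t-t'|>\tau\}.\tag{5}$$
Every $(R_t,R_{t'})$-chain is a $4\delta$-chain, so Lemma 2 applies to the remaining data with $B=B(\tau,4\delta,\epsilon)$. Some $t^*\in\mathcal N$ has $P(|t^*-T|>\delta)\le\zeta$, and $R_{t^*}$ is then $\zeta$-valid. The selected element $\hat t$ has $\mathrm{err}_{\tau+\delta}(\hat t)\le P(E_{\hat t,t^*})+\zeta$. Take expectations. □

**Remark.** For a finite class we may take $\mathcal N=\mathcal T$ and replace $H_\delta$ by $\ln(2|\mathcal T|)$. If the actual target is only within total variation $\gamma$ of the model, each $Q\Phi$ changes by at most $B\gamma$, so the bound increases by at most $2B\gamma$.

### 4.2 LOWER BOUNDS

The next lemma holds for every $\Lambda\ge1$. Its sources are noise-free, meaning that $Y$ is a function of $X$. The difficulty it describes is therefore not a matter of two maps producing the same target distribution.

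**Lemma 3.** *Take a $\delta$-chain $(x_0,T,T',y_1,\dots,y_\ell)$, where either $\delta>0$ or $T,T'$ do not depend on $x$. Let $p,q,q'$ be positive probability vectors on its positions, with $q/p$ and $q'/p$ in $[\Lambda^{-1},\Lambda]$. Let $\alpha$ be the $p$-mass of the $2\tau$-marked positions. Let $\eta$ be the total variation distance between $n$ independent copies of $J\sim q$ and $n$ independent copies of $J'-1$, where $J'\sim q'$. Then for every $m$ and every algorithm,*
$$\sup\mathbb E\,\mathrm{err}_\tau\ge\alpha(1-\eta)/2,$$
*where the supremum is over instances with tolerance $\delta$ and a noise-free source.*

*Proof.* By continuity, there is a line segment of inputs on which the labels form a $2\delta$-chain and the marked positions stay marked. On this segment, let $v_j(x)$ be the midpoint of $T(x,y_j)$ and $T'(x,y_{j+1})$ for $1\le j<\ell$. Put $v_0(x)=T'(x,y_1)$ and $v_\ell(x)=T(x,y_\ell)$. Then $v_j$ is within $\delta$ of $T(\cdot,y_j)$, and $v_{j-1}$ is within $\delta$ of $T'(\cdot,y_j)$.

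Split the segment into $N$ equal cells. View each cell as a circle, and cut it into arcs of relative lengths $p_1,\dots,p_\ell$. Rotate the arcs by a uniform angle, independently in each cell. Let $J(x)$ be the index of the arc containing $x$. The source has $X$ uniform on the segment and $Y=y_{J(X)}$. For each choice of rotations we have two legitimate instances:

- the shift is $T$, with $r=q_J/p_J$ and $V=v_J(X)$;
- the shift is $T'$, with $r=q'_J/p_J$ and $V=v_{J-1}(X)$.

Draw the two samples and one further source point for testing. The cells of these points are uniform and independent of the rotations, so they are distinct with probability at least $1-(m+n+1)^2/N$. Condition on distinct cells and average over the rotations. The points are then independent. Each input is uniform in its cell and independent of its index, and the index has law $p$, $q$ or $q'$, according to the sample.

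As $N\to\infty$, the joint law of inputs and indices thus converges in total variation to one in which they are all independent. In this limit, the laws of the data in the two instances differ by at most $\eta$, and the test point is independent of the data. At a marked test point, any $\hat T$ is farther than $\tau$ from at least one of $T,T'$. The two expected errors therefore sum to at least $\alpha(1-\eta)$. □

*Proof of Theorem 2(b).* Take a $\delta$-chain with $b>8\epsilon\ell$ positions that are $2\tau$-marked. Let $\rho=\lceil b/4\rceil$ and $s_j=\min(j,\ell+1-j,\rho)$ for $0\le j\le\ell+1$. At most $2(\rho-1)<b/2$ positions of the chain have $s_j<\rho$. Hence at least $b/2$ marked positions have $s_j=\rho$, and $Z=\sum s_j^2$ lies in $[b\rho^2/2,\ell\rho^2]$.

Apply Lemma 3 with $p_j=q_j=q'_j=s_j^2/Z$. We have $\alpha\ge b/(2\ell)>4\epsilon$, and
$$\eta^2\le\frac nZ\sum_{j=0}^{\ell}(s_{j+1}-s_j)^2\le\frac{2\rho n}{Z}\le\frac{16n}{b^2}.$$
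If $n\le b^2/64$, the worst-case error is at least $\alpha/4>\epsilon$. This proves the first bound.

For the second, take $D$ triples (input, label, coordinate) shattered at scale $2\tau$ by shifts $T_\sigma$. Let $P$ draw a uniform triple and discard the coordinate. Let $\sigma$ be uniform, and round the target labels to $\delta\mathbb Z^k$. The source sample and the target inputs are independent of $\sigma$. Hence the data carry at most $nk\log_2(2+2M/\delta)$ bits of information about $\sigma$.

If $\mathbb E\,\mathrm{err}_\tau\le1/4$, comparing $\hat T$ with the shattering levels recovers the bits of $\sigma$ with average error at most $1/4$. By Fano's inequality for each bit and concavity of the binary entropy $h_2$, this requires at least $D(1-h_2(1/4))\ge D/6$ bits. □

#### 4.2.1 Connection with Supervised Learning and Optimal Transport

If $\mathcal Y$ is a single point, the problem is ordinary supervised learning. Then $B\le1$ for $\delta\le\tau$, and Theorem 2 becomes the classical characterization by fat-shattering dimension. At the other extreme, the identity and a nontrivial rotation of a circle form a two-element class of infinite drift.

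Smooth transport maps lie in between. Let $\mathcal Y=[0,1]^k$, and suppose that each $T(x,\cdot)$ is the gradient of a convex function on $\mathbb R^k$ and is $L$-Lipschitz in the Euclidean norm. Let $f,f'$ be the potentials of $T,T'$ at $x$. Convexity of $f$, together with convexity and smoothness of $f'$, gives along any $\delta$-chain
$$(f-f')(y_{j+1})-(f-f')(y_j)\ge\frac{\|T'(x,y_j)-T'(x,y_{j+1})\|_2^2}{2L}-k\delta.$$
The left sides sum to at most $2Mk$, and the norm exceeds $\tau-\delta$ at each marked $j<\ell$. Therefore $B\le1+16LMk/\tau^2$ whenever $\delta\le\min\{\tau/2,\epsilon\tau^2/(8Lk)\}$.

## 5 ANALYSIS OF ORDER-PRESERVING SHIFTS

Now let $\mathcal Y=[0,1]$ and $k=1$. We call a shift *order-preserving* if it is nondecreasing in $y$. For such shifts, the absence of pairs never prevents learning.

**Corollary 1.** *Every order-preserving class has $B(\tau,\delta,\epsilon)\le2+4M/(\tau-\delta)$ for $\delta<\tau$. It is therefore $1$-learnable if and only if its fat-shattering dimension is finite at every scale.*

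*Proof.* Suppress $x$, and suppose $T(y_i)>T'(y_i)+\tau$. If $y_j\ge y_i$, then
$$T'(y_{j+1})\ge T(y_j)-\delta\ge T(y_i)-\delta>T'(y_i)+\tau-\delta,$$
so $y_{j+1}>y_i$. By induction, the display holds for all $j\ge i$. Thus there are at most $1+2M/(\tau-\delta)$ marks of this sign. Reversing the chain and exchanging $T,T'$ gives another chain, which handles the other sign. □

### 5.1 TIGHT BOUNDS UNDER SMOOTH SHIFTS

Let $\mathcal G$ be a class of continuous functions $\mathcal X\to[-1,1]$, and fix $L\ge2$. Let $\mathcal M(\mathcal G)$ consist of all shifts
$$T(x,y)=y+g_y(x),\qquad g_y\in\mathcal G\text{ for every }y,$$
that are nondecreasing and $L$-Lipschitz in $y$. Each label value has its own offset. For the rest of this section the tolerance is zero.

**Theorem 3.** *(a) For the class $\mathcal M(\mathcal G)$, a single estimator satisfies, for every source and all $0<\tau\le1$,*
$$\mathbb E\,\mathrm{err}_\tau\le\frac{CL}{\tau}\sqrt{\frac{H_{\tau/48}(\mathcal G)}{n}}.$$
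*One may replace $H_\delta(\mathcal G)$ by the logarithm of twice the covering number of $\mathcal G$ at scale $\delta$ in the uniform norm.*

*(b) If $\mathcal G$ is convex and symmetric and $\tau\le1/20$, then every estimator, even one that knows $P$, has worst-case error*
$$\mathbb E\,\mathrm{err}_\tau\ge c\min\left\{1,\frac1\tau\sqrt{\frac{\mathrm{fat}_{10\tau}(\mathcal G)}{n}}\right\}.$$

*Proof.* (a) Fix a scale $\delta\le1$. Build $\mathcal N\subset\mathcal G$ by Lemma 1, or take a uniform cover, in which case $\zeta=0$. Split $[0,1]$ into $\lceil L/\delta\rceil$ equal bins. For a bin $I$ with left endpoint $y_I$, and for $t\in y_I+\mathcal N$, define
$$R_t(x,y)=\begin{cases}[t(x)-2\delta,\infty)&y\text{ above }I,\\ [t(x)-2\delta,t(x)+2\delta]&y\in I,\\ (-\infty,t(x)+2\delta]&y\text{ below }I.\end{cases}$$
Let $E_{t,t'}=\{y\in I,\ |t(x)-t'(x)|>4\delta\}$.

Consider an $(R_t,R_{t'})$-chain at an input where $t>t'+4\delta$. If $y_j$ is in or above $I$, then $R_t(x,y_j)\subset(t'(x)+2\delta,\infty)$, which forces $y_{j+1}$ to be above $I$. So the chain visits $I$ at most once. The case $t<t'-4\delta$ is symmetric. Lemma 2 therefore applies with $B=1$ and $\epsilon=0$.

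Some $t^*$ is within $\delta$ of $T(\cdot,y_I)$ outside a set of inputs of mass at most $\zeta$. Outside that set, $T(x,y)\in R_{t^*}(x,y)$ for every $y$. Hence the selected $\hat t_I$ satisfies
$$\mathbb E\,P\big(Y\in I,\ |\hat t_I(X)-T(X,Y)|>6\delta\big)\le C\sqrt{H_\delta/n}.$$
Using $\hat t_I$ on each bin gives an estimator with $\mathbb E\,\mathrm{err}_{6\delta}\le CL\delta^{-1}\sqrt{H_\delta/n}$.

To combine scales, let $\hat T_i$ be this estimator for $\delta_i=2^{-i}$, where $0\le i\le\log_2n$. Put $\tilde T_0=\hat T_0$, and let $\tilde T_i$ be $\hat T_i$ clipped to within $18\delta_i$ of $\tilde T_{i-1}$. Output the last $\tilde T_i$, clipped to $[-1,2]$.

At a point where $|\hat T_j-T|\le6\delta_j$ for all $j\le i$, no clipping occurs up to step $i$. The later steps move the value by at most $18\delta_i$ in total. Thus
$$\mathbb E\,\mathrm{err}_{24\delta_i}\le\sum_{j\le i}CL\delta_j^{-1}\sqrt{H_{\delta_j}/n}\le2CL\delta_i^{-1}\sqrt{H_{\delta_i}/n}.$$
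Choose $\delta_i\in(\tau/48,\tau/24]$. If this requires $i>\log_2n$, the claimed bound is trivial.

(b) Let $a=10\tau$, and let $x_1,\dots,x_D$ be shattered at scale $a$ by functions $f_\sigma$. The function $(f_\sigma-f_{-\sigma})/2\in\mathcal G$ has sign $\sigma_i$ and magnitude at least $a$ at $x_i$. The convex hull of these $2^D$ vectors has support function at least $a\|\cdot\|_1$, so it contains $[-a,a]^D$. Hence for every $\omega\in\{0,1\}^D$, some $g_\omega\in\mathcal G$ has $g_\omega(x_i)=a\omega_i$ for all $i$.

With $\theta(y)=\min(y,1-y)$, set
$$T_\omega(x,y)=y+g_\omega(x)\theta(y).\tag{6}$$
These shifts belong to $\mathcal M(\mathcal G)$. At $x_i$, the shift is either the identity or the homeomorphism $F(y)=y+a\theta(y)$. Let $y_j=F^j(1/2)$ for $j\in\mathbb Z$. Consecutive points differ by at most $a/2$. So for $|j|\le1/(2a)$ we have $y_j\in[1/4,3/4]$, and hence $F(y_j)-y_j\ge a/4>2\tau$.

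Let $\rho=\lceil\sqrt{12n/D}\rceil$ and $p_j=(\rho-|j|)_+^2/Z$, where $Z=(2\rho^3+\rho)/3$. The source draws $X$ uniformly from the $x_i$, and independently draws $Y=y_j$ with probability $p_j$. Changing one bit of $\omega$ changes the target law by
$$d_H^2=\frac{2\rho}{DZ}\le\frac3{D\rho^2}\le\frac1{4n}.$$
The corresponding samples are therefore within total variation $1/2$.

Each $j$ with $|j|\le\min\{\rho/2,1/(2a)\}$ has $p_j\ge1/(4\rho)$. These indices have total mass $\alpha\ge\frac18\min\{1,1/(a\rho)\}$. Applying the two-point bound to each bit and averaging over $\omega$ (Assouad's argument) gives expected error at least $\alpha/4$. This is the stated bound. □

The class $\{y+g(x)\theta(y):g\in\mathcal G\}$ used in Eq. 6 has drift $O(1/\tau)$ and fat-shattering dimension at most that of $\mathcal G$. So the product of drift and square-root dimension in Theorem 2(a) cannot be improved in general, apart from logarithms.

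**Corollary 2.** *Let $\mathcal G$ be the unit ball of the $\beta$-Hölder functions. Let $p\ge1$ with $p\ne1+d/(2\beta)$. Then, over all sources and all $T\in\mathcal M(\mathcal G)$,*
$$\inf_{\hat T}\sup\ \mathbb E\|\hat T-T\|_{L^p(P)}^p\asymp\max\{n^{-p\beta/(2\beta+d)},\ n^{-1/2}\}.$$

*Proof.* The uniform entropy of $\mathcal G$ is $O(\delta^{-d/\beta})$ (Kolmogorov & Tikhomirov (1959)), and disjoint bumps give $\mathrm{fat}_\delta=\Omega(\delta^{-d/\beta})$ for small $\delta$. By Theorem 3, the optimal error is of order $\min\{1,\tau^{-1-d/(2\beta)}n^{-1/2}\}$ for all small $\tau$, and one estimator attains it at every $\tau$. For the upper bound, integrate against $p\tau^{p-1}d\tau$. For the lower bound, use $\|\hat T-T\|_p^p\ge\tau^p\mathrm{err}_\tau$, once with $\tau\asymp n^{-\beta/(2\beta+d)}$ and once with constant $\tau$. □

For $p=1$ this is the classical rate for regression of one $\beta$-smooth function. In absolute error, an entire nonlinear shift of an arbitrary source costs no more than one offset. In squared error, the rate stops improving at $n^{-1/2}$ once $\beta>d/2$.

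### 5.2 RISK ESTIMATES FOR A CONVEX KERNEL METHOD

Chain matching searches over a net. For kernel classes there is a convex alternative. Consider a reproducing kernel Hilbert space whose feature map has norm at most $\kappa$, and split $[0,1]$ into $J$ equal bins. Let $s_I(y)$ be $1$ above the bin $I$, $0$ in it, and $-1$ below it. Using $n$ points from each domain, solve
$$\hat g_I=\arg\min_g\ \frac1n\sum_{i=1}^n\Big(|y_I+g(x_i^t)-v_i|+s_I(y_i^s)\,g(x_i^s)\Big)+\lambda\|g\|^2.\tag{7}$$
Set $\hat T(x,y)=y_I+\hat g_I(x)$ for $y\in I$.

**Theorem 4.** *Suppose that $T\in\mathcal M(\mathcal G)$ and $\|g\|\le A$ for all $g\in\mathcal G$. Let $\xi=\lambda A^2+8\kappa^2/(\lambda n)$ and $J=\lceil\sqrt{L/\xi}\rceil$. Then for every source,*
$$\mathbb E\|\hat T-T\|_{L^1(P)}\le2\sqrt{L\xi}+\xi.$$

*Proof.* We use the stability bound for a convex $\rho$-Lipschitz loss (Bousquet & Elisseeff (2002); Shalev-Shwartz & Ben-David (2014), Corollary 13.8). It states that the expected risk of the regularized minimizer exceeds the risk of any $g$ by at most $\lambda\|g\|^2+2\rho^2/(\lambda n)$. The summands in Eq. 7 are i.i.d., convex and $2\kappa$-Lipschitz. So the expected excess over $g_{y_I}$ is at most $\xi$.

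Write $e=y_I+g(X)-T(X,Y)$. Up to a constant independent of $g$, the risk equals $\mathbb E[|e|+s_I(Y)e]$. The integrand is nonnegative, and equals $|e|$ when $Y\in I$. For $g=g_{y_I}$, it vanishes outside $I$ by monotonicity, and is at most $L/J$ inside. Therefore
$$\mathbb E\big[1\{Y\in I\}|\hat T-T|\big]\le(L/J)P(Y\in I)+\xi.$$
Summing over the bins gives $L/J+J\xi$. □

For $\xi\le1$ the bound is $O(\lambda^{1/2}+(n\lambda)^{-1/2})$. This is the transfer term in Eq. 9 of Wang & Schneider (2015), now for nonlinear shifts and with no condition on the source.

Its optimized value $n^{-1/4}$ cannot be improved uniformly over kernels. Take $\kappa=A=1$ and a kernel with $\lfloor\sqrt n\rfloor$ inputs whose features are orthonormal. These inputs are shattered at scale $n^{-1/4}$, so Theorem 3(b) gives constant error at $\tau=n^{-1/4}/20$.

#### 5.2.1 Comparing with No-transfer Learning

Let $\mathcal H$ be any hypothesis class, and let the loss $\mathcal L\in[0,1]$ be $\sigma$-Lipschitz in the label. Write $\mathfrak R_j$ for the worst-case Rademacher complexity of the loss class on $j$ points, defined with absolute values.

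**Corollary 3.** *Relabel $m'$ fresh source points by any estimator $\hat T$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1{m'}\sum_{i=1}^{m'}\mathcal L\big(h(x_i),\hat T(x_i,y_i)\big)-\mathbb E_Q\mathcal L(h(X),V)\Big|\le\sigma\,\mathbb E\|\hat T-T\|_{L^1(P)}+2\mathfrak R_{m'}.$$

*Proof.* Condition on $\hat T$. By symmetrization, the expected uniform deviation of the empirical averages from their means is at most $2\mathfrak R_{m'}$. Each mean is within $\sigma\|\hat T-T\|_{L^1(P)}$ of the target risk. □

Without transfer, the corresponding bound is $2\mathfrak R_n$. For the shifts of Corollary 2, transfer replaces it by $O(n^{-\beta/(2\beta+d)}+\mathfrak R_{m'})$. The complexity of $\mathcal H$ is charged only to the source sample, and $\mathcal H$ need not contain a good model of either domain.

## 6 TRANSFER LEARNING UNDER MODEL SHIFT AND COVARIATE SHIFT

We return to general label spaces and let $\Lambda>1$. Wang & Schneider (2015) suggest matching the input distributions in a preliminary step that uses no labels. For an arbitrary source and density ratio, no such step can restore the guarantees above. Lemma 3 holds, with the same proof, when the learner also receives any finite number of unlabeled inputs from both domains. So do the chain lower bounds below.

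**Theorem 5.** *Let $\Lambda>1$. A class $\mathcal T$ is $\Lambda$-learnable if and only if, for all $\tau>0$, we have $\mathrm{fat}_\tau(\mathcal T)<\infty$ and $K(\tau,\delta)<\infty$ for some $\delta>0$. More precisely, let $\tau>0$ and $0<\delta\le M$.*

*(a) With tolerance $\delta$ and $K=K(\tau,4\delta)$, some algorithm achieves*
$$\mathbb E\,\mathrm{err}_{\tau+\delta}\le C(K+1)^2\Lambda^{2K+2}\sqrt{H_\delta(\mathcal T)/n}.$$

*(b) If $\epsilon\le\epsilon_\Lambda:=\frac{\Lambda-1}{4(\Lambda+1)}$, then $n_\Lambda(\tau,\delta,\epsilon)\ge\frac12\Lambda^{K(2\tau,\delta)}$.*

*Proof.* The equivalence follows from (a), (b) and the dimension bound in Theorem 2(b), since $n_\Lambda\ge n_1$.

(a) Use the net and rules of Eq. 5. The rule $R^*=R_{t^*}$ is now $\gamma$-valid with $\gamma=\Lambda\zeta$. Fix a pair $(R,R')$. For points $z,z'$ with the same input, write $z\to z'$ if $R(z)\cap R'(z')\ne\emptyset$.

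Let $A_i$ be the set of points at which no path of $i$ arrows starts. Let $A'_i$ be the set at which no such path ends. Then $A_0=A'_0=\emptyset$, and the definition of depth gives
$$E_{R,R'}\subset A_{K+1}\cup A'_{K+1}.\tag{8}$$
For $i\ge1$ define the target sets
$$
\begin{aligned}
U_i&=\{(x,v): (x,y)\in A_{i-1}\text{ whenever }v\in R'(x,y)\},\\
U'_i&=\{(x,v): (x,y)\in A'_{i-1}\text{ whenever }v\in R(x,y)\}.
\end{aligned}
$$
If $(x,y)\in A_i$ and $v\in R(x,y)$, then $(x,v)\in U_i$, because every successor of a point of $A_i$ lies in $A_{i-1}$. Similarly, if $(x,y)\in A'_i$ and $v\in R'(x,y)$, then $(x,v)\in U'_i$.

Since $\Lambda^{-1}\le r\le\Lambda$, a $\gamma$-valid $R$ therefore satisfies
$$\Lambda^{-1}P(A_i)-Q(U_i)\le\gamma,\qquad Q(U'_i)-\Lambda P(A'_{i-1})\le\gamma,\tag{9}$$
and a $\gamma$-valid $R'$ satisfies
$$Q(U_i)-\Lambda P(A_{i-1})\le\gamma,\qquad\Lambda^{-1}P(A'_i)-Q(U'_i)\le\gamma.\tag{10}$$

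Let $S(R)$ be the largest left side in Eq. 9, over all $R'$ and $1\le i\le K+1$. Select $\hat R$ by minimizing its empirical version. By Hoeffding's maximal inequality, the largest deviation $\Delta$ of these statistics from their means has $\mathbb E\Delta\le C\Lambda(K+1)\sqrt{H_\delta/n}$. Also $S(\hat R)\le S(R^*)+2\Delta\le\gamma+2\Delta$.

For the pair $(\hat R,R^*)$, Eq. 9 thus holds with $\gamma+2\Delta$ on the right, and Eq. 10 holds as written. Adding them gives
$$P(A_i)\le\Lambda^2P(A_{i-1})+2\Lambda(\gamma+\Delta),$$
and the same recursion for $A'_i$. By Eq. 8, $P(E_{\hat R,R^*})\le4(K+1)\Lambda^{2K+1}(\gamma+\Delta)$. Add $\zeta$ and take expectations.

(b) Take a $\delta$-chain indexed as $y_{-K},\dots,y_K$, with position $0$ being $2\tau$-marked. Let $p_j\propto\Lambda^{-|j|}$ and $q=p$. Let $q'_j=p_{j-1}$ for $j>-K$, and $q'_{-K}=p_K$. Then $q'/p\in[\Lambda^{-1},\Lambda]$.

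The law of $J'-1$ equals $p$, except that the mass $p_K$ is moved to $-K-1$. So $\eta\le n\Lambda^{-K}$, while $\alpha\ge p_0>(\Lambda-1)/(\Lambda+1)$. If $n\le\Lambda^K/2$, Lemma 3 gives error greater than $\epsilon_\Lambda$. □

We now apply the theorem to real labels. Here a *location-scale* map is an affine map with nonnegative slope.

**Corollary 4.** *Let $\mathcal Y=[0,1]$. Let $\mathcal T$ consist of the shifts $w(x)y+b(x)$ in which $w-1$ and $b$ have $\beta$-Hölder norm at most $1/2$. For fixed $\Lambda>1$ and zero tolerance,*
$$\inf_{\hat T}\sup\ \mathbb E\|\hat T-T\|_{L^1(P)}\asymp1/\ln n.$$

*Proof.* We first show that $K(\tau,\delta)\le2M/(\tau-\delta)$ for $\delta<\tau$. Take a chain $y_{-K},\dots,y_K$ marked at $0$, and suppress $x$. After reversing the chain and exchanging the maps if needed, $T(y_0)-T'(y_0)>\tau$. The difference is affine, so it exceeds $\tau$ for all $y\ge y_0$ or for all $y\le y_0$.

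In the first case, $y_j\ge y_0$ implies $T'(y_{j+1})>T'(y_j)+\tau-\delta$, and hence $y_{j+1}>y_j$. In the second, $y_j\le y_0$ implies $T(y_{j-1})<T(y_j)-(\tau-\delta)$, and hence $y_{j-1}<y_j$. In both cases $K(\tau-\delta)\le2M$.

Here $M=2$ and $\mathrm{fat}_\delta(\mathcal T)=O(\delta^{-d/\beta})$. For large $n$, apply Theorem 5(a) with $\tau=64\ln\Lambda/\ln n$ and $\delta=\tau/8$. Then $K\le8/\tau$, so $\Lambda^{2K}\le n^{1/4}$. The expected error at threshold $2\tau$ is at most $n^{-1/4}$ times a power of $\ln n$. This gives the upper bound.

For the lower bound, let $K=\lceil\ln(2n)/\ln\Lambda\rceil$ and $a=1/(2K)$. The maps $T=y+a$ and $T'=y$ have the $0$-chain $y_j=1/2+ja$, for $|j|\le K$. The proof of Theorem 5(b) gives worst-case $\mathbb E\,\mathrm{err}_{a/3}\ge\epsilon_\Lambda$. □

The location-scale form might seem to be one convenient model among many. The next result shows that covariate shift forces it, even for shifts that do not depend on $x$.

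**Theorem 6.** *Let $\Lambda>1$.*

*(a) If $f:[0,1]\to\mathbb R$ is continuous and not location-scale, then there is a location-scale map $g$ such that $\{f,g\}$ is not $\Lambda$-learnable. If $f$ is not nondecreasing, then $g$ can be chosen so that $\{f,g\}$ is not even $1$-learnable.*

*(b) Let $\Gamma$ be a group of increasing homeomorphisms acting transitively on $\mathbb R$. Suppose that $\{g,\mathrm{id}\}$ is $\Lambda$-learnable for every $g\in\Gamma$ and every compact interval $\mathcal Y$. Then there is a continuous, strictly increasing $\varphi$ such that each $g\in\Gamma$ satisfies $\varphi\circ g=w_g\varphi+b_g$, for constants $w_g>0$ and $b_g$.*

*Proof.* We begin with an observation. If two distinct maps on $\mathcal Y$ have the same image, then every label extends to arbitrarily long $0$-chains in both directions. Starting from a label where the maps differ shows that the depth is infinite. By Theorem 5, the pair is not $\Lambda$-learnable.

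(a) If $f$ is nondecreasing, let $g$ be the affine map that agrees with $f$ at $0$ and $1$. The two have the same image, so the observation applies.

Otherwise, take $y<y'$ with $f(y)>f(y')$. Let $g$ be the increasing affine map with $g(y)=f(y')$ and $g(y')=f(y)$. Then $y,y',y,y',\dots$ is a $0$-chain in which every position is marked for small $\tau$. The drift is infinite, and Theorem 2 applies.

(b) If $g\in\Gamma$ fixes $a<b$, then $g([a,b])=[a,b]$. By the observation, $g$ is the identity on $[a,b]$. So the fixed set of every element is an interval, possibly empty.

Suppose that some $g\ne\mathrm{id}$ has a nondegenerate fixed interval $I$. By symmetry, assume that $I$ has a finite right endpoint $b$. Replacing $g$ by its inverse if needed, $g(y)>y$ for $y>b$. By transitivity, $g$ has a conjugate $h$ whose fixed interval ends at an interior point $b'$ of $I$, with $h(y)>y$ for $y>b'$.

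Since $g^j(b+1)\to\infty$, for large $j$ the element $h^{-1}g^j$ fixes $b'$, moves $b$ down, and moves $b+1$ up. It then has a fixed point in $(b,b+1)$, so its fixed set is not an interval. This is a contradiction. Hence every nonidentity element has at most one fixed point.

We now use Solodov's theorem (see Navas (2011), Section 2.2.4). It states that a group of increasing homeomorphisms of $\mathbb R$ with no common fixed point, whose nonidentity elements each fix at most one point, is semiconjugate to an affine group. That is, there is a nonconstant nondecreasing $\varphi$ with $\varphi\circ g=w_g\varphi+b_g$ and $w_g>0$ for all $g$.

The discontinuities of $\varphi$ form a $\Gamma$-invariant proper subset of $\mathbb R$. So do the points near which $\varphi$ is constant. By transitivity, both sets are empty. □

## 7 CONCLUSION

We have characterized the model shifts that can be learned with no assumption on the source. With equal input distributions, the conditions are finite dimension and finite drift. Under bounded covariate shift, they are finite dimension and finite depth. Order-preserving maps have finite drift and location-scale maps have finite depth, and neither family can be enlarged by a continuous map without losing the property.

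The characterizations are exact, but the sample bounds for a general class are not. They leave a gap between the maximum and the product of the two complexity terms, in the dependence on $\epsilon$, and in the constant multiplying the depth. The impossibility results concern relabeling. They do not rule out training one predictor for each candidate shift and validating on target labels. Efficient algorithms beyond the kernel case remain open.
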